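\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,tabularx,hyperref}
\usepackage[shortlabels]{enumitem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\tilde d}
\newcommand{\hd}{\hat d}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Recovering Geodesic Distances from Any Observer Set of Positive Volume
under a Lower Ricci Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

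\begin{document}
\maketitle

\begin{abstract}
Observers in one part of an unknown space $\M$ measure their distances to sources
spread over all of it. Can the distances between the sources be recovered?
Fefferman, Marty and Ren recover them from noisy readings with an unknown link
function, provided that every pair of points lines up with an observer. They ask
whether an arbitrary observer ball in a manifold of bounded geometry would do.

We prove that it does, and that much less is needed. Let $\M$ be $n$-dimensional,
with diameter $1$ and Ricci curvature bounded below. It may be singular, for
instance an Alexandrov space or a non-collapsed Ricci limit. Draw the observers
from \emph{any} distribution of bounded density. Our first result recovers all
distances between sources to error $\eps$, with sample size and runtime
polynomial in $1/\eps$, from one subgaussian reading per observer--source pair and
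with an unknown increasing bilipschitz link.

Our second result is the underlying stability theorem. Distances to a set of
volume at least $v$, known to error $\eps$, determine $\M$ to Gromov--Hausdorff
error $C\eps^{\alpha(n)}$. H\"older stability for this problem was known for
observer balls, under two-sided sectional curvature bounds and an injectivity
radius bound. The algorithm uses no coordinates. It detects geodesics passing
through two observers and applies the Pythagorean theorem along them.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $(\M,d)$ be an unknown geodesic space containing a finite set $X$ of
\emph{sources} and a finite set $Y$ of \emph{observers}, all at unknown positions.
The sources fill $\M$, while the observers may be confined to a small part of it.
Each observer $y$ gives one noisy reading $d'(y,x)$ for each source $x$. The mean
of the reading is $F(d(y,x))$, where the \emph{link} $F$ is an unknown increasing
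function. We want the distances $d(x,x')$ between sources.

Without the noise and the link, this is the last step in the solution of many
inverse problems for waves and heat. Exact distances to an open set determine a
smooth complete manifold \cite{HLOS18}. Stability was proved for observers on the
boundary in \cite{KKL07}, and for observers in a ball by Fefferman, Ivanov, Lassas,
Lu and Narayanan \cite{FILLN25}. Both papers assume bounded geometry, so that there
are coordinate charts of a definite size in which to work.

Random noise has mostly been studied when the observers also fill $\M$
\cite{FILN20,HJM25,HJM26a,HJM26b}. Fefferman, Marty and Ren \cite{FMR} showed how to
learn an unknown link, and gave the first guarantee under noise for a separate
observer set. Their theorem needs visibility conditions. The main one is that every
pair $x,x'$ has a point $y$ in the observer set with $d(x,x')=|d(y,x)-d(y,x')|$.
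This already fails for a polar cap on a round sphere. They ask whether noisy data
can be handled in the setting of \cite{FILLN25}, and which spaces other than
manifolds can be reconstructed \cite[Section 5.2, Questions 2 and 3]{FMR}.

We answer the first question affirmatively, and do so in a large class of singular
spaces. A lower bound on Ricci curvature replaces both visibility and bounded
geometry, and the observer set only needs to have positive volume.

\subsection{Results and Interpretation}

For an integer $n\ge2$ and $K\ge0$, let $\Rc(n,K)$ be the class of compact metric
spaces that, with their $n$-dimensional Hausdorff measure $\m$ (the \emph{volume}),
are $\mathrm{RCD}(-K,n)$ spaces of full support \cite{DPG18}. A closed connected
Riemannian $n$-manifold is in $\Rc(n,K)$ exactly when $\mathrm{Ric}\ge-K$. The class
also contains the non-collapsed limits of such manifolds, convex bodies, and
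$n$-dimensional Alexandrov spaces of curvature at least $-K/(n-1)$
\cite{Pet11,ZZ10}. The reader may think of smooth manifolds throughout.

\begin{theorem}[Noisy observations]\label{thm:main}
For each $n\ge2$ there is $a=a(n)$ with the following property. Let
$\M\in\Rc(n,K)$ have diameter $1$. Let $X$ and $Y$ be independent i.i.d.\ samples
of size $N$ from probability measures $\mu$ and $\nu$ satisfying (A1)--(A2).
Suppose that we observe $d'(y,x)$, for $(y,x)\in Y\times X$, satisfying
(B1)--(B2). There is $C=C(n,K,v,c_0,C_0)$ such that, for $0<\eps,\theta<1$, if
\[
 N\ge C\eps^{-a}\log(2/\theta),
\]
then with probability at least $1-\theta$ we can recover $d(x,x')$ for all
$x,x'\in X$ up to additive error $\eps$, in time polynomial in $N$.
\begin{enumerate}[label=(A\arabic*)]
\item $\mu(B(x,r))\ge c_0r^n$ for all $x\in\M$ and $0<r\le1$.
\item $\nu$ has density at most $1/v$ with respect to $\m$.
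\end{enumerate}
\begin{enumerate}[label=(B\arabic*)]
\item Given $X$ and $Y$, the readings are independent and
$\E\,d'(y,x)=F(d(y,x))$, where $F:[0,1]\to[-C_0,C_0]$ is unknown, increasing and
$C_0$-bilipschitz.
\item Given $X$ and $Y$, each centered reading has subgaussian norm at most $C_0$.
\end{enumerate}
\end{theorem}

The algorithm is given the readings, $\eps$, and the bounds $n,K,v,c_0,C_0$. The
noise model is that of \cite{FMR}. The diameter is normalized because an unknown
link hides the scale. Assumption (A2) is the only condition on the observers. It
allows the uniform distribution on any set of volume $v$, even a nowhere dense one.
Taking this set to be a ball in a manifold of bounded geometry gives the setting of
\cite{FILLN25}.

The geometric content of Theorem~\ref{thm:main} is the following deterministic
statement.

\begin{theorem}[Stable reconstruction]\label{thm:det}
For each $n\ge2$ there is $\alpha=\alpha(n)>0$ with the following property. Let
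$\M\in\Rc(n,K)$ have diameter at most $D$, and let $0<\eps\le1$. Let $X,Y$ be
finite lists of points such that $X$ is $\eps$-dense in $\M$ and the closed
$\eps$-neighborhood of $Y$ has volume at least $v$. Given numbers $\td(y,x)$ with
$|\td(y,x)-d(y,x)|\le\eps$ on $Y\times X$, we can compute, in time polynomial in
$|X|$, $|Y|$ and $1/\eps$, numbers $\hd(x,x')$ such that
\[
 d(x,x')\le\hd(x,x')\le d(x,x')+C\eps^\alpha\qquad(x,x'\in X),
\]
where $C=C(n,K,D,v)$.
\end{theorem}

\begin{corollary}\label{cor:GH}
For $k=1,2$, let $\M_k\in\Rc(n,K)$ have diameter at most $D$, and let
$(y_k^i)_{i\in I}$ be a family of points in $\M_k$ whose closure has volume at
least $v$. If the two sets
$\{(d_k(y_k^i,x))_{i\in I}:x\in\M_k\}\subset\ell^\infty(I)$ are at Hausdorff
distance less than $\eps$, then $d_{GH}(\M_1,\M_2)\le C\eps^\alpha$. In particular,
if the two sets coincide then $\M_1$ and $\M_2$ are isometric.
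\end{corollary}

The constants involve no upper curvature bound and no injectivity radius. Neither
the Ricci bound nor the positivity of the volume can simply be dropped
(Section~\ref{sec:hyp}). There are two limitations. The exponent $\alpha(n)$ is
small, and we do not try to optimize it. Also, our hypotheses imply $\m(\M)\ge v$,
so the estimates are not uniform under collapse.

\subsection{Methods and Intuition}

\subsubsection{Sight Lines}
The \emph{excess} of a triple is
\[
 \ex(y,y',x)=d(y,y')+d(y',x)-d(y,x).
\]
It vanishes exactly when $y'$ lies on a geodesic from $y$ to $x$, and it can be
read from the data when $y,y'$ are observers. The sources of small excess form the
shadow that $y'$ casts when lit from $y$. We show that this shadow is polynomially
close to a single geodesic, and we call it a \emph{sight line}. For two sources on
one sight line, $d(x,x')\approx|d(y,x)-d(y,x')|$. A recurrence argument shows that
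every point lies on many sight lines, however the observer set is shaped.

\subsubsection{Cones and the Pigeonhole Principle}
Most pairs of sources share no sight line. However, the sight lines through a point
$x$ sweep out a cone that fills a fixed fraction of every small ball $B(x,r)$.
Suppose a function varies by at most $s$ on each such cone. Only boundedly many
disjoint cones fit in a ball, so on that ball the function takes boundedly many
values, up to $O(s)$. If it also has no jumps, its oscillation is $O(s)$. This shows
that paths along sight lines compute distances up to a constant factor. The argument
needs no charts and works at singular points.

\subsubsection{The Pythagorean Rule}
To remove the constant factor, we use that $\M$ almost splits near an interior
point of a geodesic. For $z$ nearby, the quantity
\[
 d(z,x)^2-(d(y,x)-d(y,z))^2
\]
is almost constant as $x$ slides along a sight line from $y$. Its second term is
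observed. So an upper bound for $d(z,x)$ gives an upper bound for $d(z,x')$ at
nearby points $x'$ of the line. We let $\hd$ be the best upper bound obtainable in
this way. Then $\hd(z,\cdot)^2-d(z,\cdot)^2$ is almost constant on most cones and
vanishes at $z$. A second use of the pigeonhole principle shows that it is small.

\subsubsection{Sliding Rulers}
Two observers a distance $h$ apart read $F(t)$ and $F(t+h)$ from a source on their
sight line. Iterating gives $F(h),F(2h),\dots$, until the geodesic stops
minimizing. After that the steps can only get shorter. Every such ruler therefore
errs in the same direction, and a maximum over rulers recovers $F^{-1}$ up to
scale.

\subsection{Comparison with Previous Methods}

Table~\ref{tab} lists the closest quantitative results. Under their stronger
hypotheses on the geometry or on the observers, both have better exponents than
ours. Lipschitz stability under a visibility condition is also proved in
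\cite{IKLSS25}.

\begin{table}[h]
\centering\small
\begin{tabularx}{\textwidth}{l|X|X|X|X}
\toprule
Paper & Geometry & Observers & Data & Guarantee\\
\midrule
\cite{FILLN25} & Smooth, $|\mathrm{Sec}|\le\Lambda^2$,
$\mathrm{inj}\ge\Lambda^{-1}$ & Fill a ball & Distances to error $\eps$ &
Error $O(\eps^{1/8})$\\
\midrule
\cite{FMR} & Geodesic space & Visibility conditions & Noisy, unknown link &
Polynomial sample size\\
\midrule
This paper & $\mathrm{Ric}\ge-K$, possibly singular & Fill any set of volume $v$ &
Either & Error $O(\eps^{\alpha(n)})$; polynomial sample size\\
\bottomrule
\end{tabularx}
\caption{Reconstruction from a separate observer set.}\label{tab}
\end{table}

For singular spaces the closest work is that of Honda and Lu \cite{HL26} on
Gel'fand's problem. There the data are the heat kernel on an open set, and distances
to that set must first be extracted, a step we do not address. They prove
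uniqueness for RCD spaces whose regular set is a Lipschitz Riemannian manifold.
They also prove continuity, without a rate, for non-collapsed manifolds with a
two-sided Ricci bound. It is known that distances to a set of positive measure
separate the points of an RCD space; see \cite[Theorem 2.7]{HL26}.

Several of our tools have earlier sources. The case $\eps=0$ of
Proposition~\ref{prop:thin} is Deng's non-branching theorem \cite{Deng}, which
builds on Colding and Naber \cite{CN12}. We need a rate, and we obtain it by a short
entropy argument. That argument uses the idea of Rajala and Sturm \cite{RS14} that
branching changes entropy by $\log2$. It also follows Daneri and Savar\'e
\cite{DS08} in applying the evolution variational inequality along almost
geodesics. Proposition~\ref{prop:pyth} is the almost Pythagorean theorem of Cheeger
and Colding \cite{CC96}, proved with the heat flow as in \cite{CN12}. We include a
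proof to obtain a power rate in singular spaces. The clustering statistic of
Section~\ref{sec:cluster} is that of \cite{FMR}; see also \cite{ZLZ17}. The idea of
learning the link with a ruler is also from \cite{FMR}. The rulers there are built
by bisection and need observers at distance $\diam\M$ from each other.

\subsection{Outline of paper}
Section~\ref{sec:prelim} lists the standard facts we use, and
Section~\ref{sec:sight} develops the geometry of sight lines.
Section~\ref{sec:det} proves Theorem~\ref{thm:det} and Corollary~\ref{cor:GH}.
Section~\ref{sec:noise} proves Theorem~\ref{thm:main}. Section~\ref{sec:disc}
discusses the hypotheses and open questions.

\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:det} we assume $\M\in\Rc(n,1)$,
$\diam\M\le D$ with $D\ge1$, and $\m(\M)\ge v$. The results pass to general $K$ by
rescaling, which changes constants but not exponents. Constants $c_n,C_n$ depend
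only on $n$. Constants $c,C$, and those in $O(\cdot)$, may depend on $n,D,v$. Balls
are closed, geodesics are minimizing, and $d_x=d(x,\cdot)$.

\subsection{Volume and Contraction}
\begin{enumerate}[label=(P\arabic*)]
\item \cite{Stu06,DPG18} The space $\M$ is geodesic, and
$cr^n\le\m(B(x,r))\le Cr^n$ for $0<r\le D$.
\item \cite{Stu06,GRS16} For every $x$ and almost every $y$, the geodesic from $x$
to $y$ is unique. For $0<s\le1$, let $H^x_s(y)$ be its point at distance
$s\,d(x,y)$ from $x$. This map is measurable in $(s,x,y)$, and
\[
 (H^x_s)_\#\m\le s^{-n}e^{C(1-s)}\m .
\]
\item \cite{Gig13,GT21} Let $\sigma$ be a probability measure with bounded density,
and let $\sigma_s=(H^x_s)_\#\sigma$. For Lipschitz $f$, the function
$\phi(s)=\int f\,d\sigma_s$ is $C^1$ on $(0,1]$, with
\[
 s\phi'(s)=\int\langle\nabla f,\nabla\tfrac12d_x^2\rangle\,d\sigma_s .
\]
If $f$ is the heat flow of a Lipschitz function at a positive time, then $\phi$ is
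$C^2$ and $s^2|\phi''(s)|\le\int|\Hess f|\,d_x^2\,d\sigma_s$.
\end{enumerate}

\subsection{Heat Flow}
Let $P_t$ be the heat semigroup, and write $P_tf(x)=\int f\,d\p^x_t$. For a
probability measure $\sigma=g\m$, the entropy is $\Ent\sigma=\int g\log g\,d\m$.
The Fisher information is $\mathcal I(\sigma)=\int|\nabla g|^2/g\,d\m$, which is
convex in $\sigma$. Let $W_2$ be the quadratic Wasserstein distance.
\begin{enumerate}[label=(P\arabic*),start=4]
\item For $0<t\le2$,
\[
 \int d_x^2\,d\p^x_t\le C_nt,\qquad \mathcal I(\p^x_t)\le C_n/t,\qquad
 \Lip P_tf\le C_nt^{-1/2}\|f\|_\infty,
\]
and $\p^x_t$ has density at least $ct^{-n/2}$ on $B(x,30\sqrt t)$. These follow
from the two-sided Gaussian bounds and the gradient bound for the heat kernel
\cite{JLZ16}, together with volume comparison.
\item \cite{AGS14} We have $W_2(\p^x_t,\p^{x'}_t)\le e^td(x,x')$, and hence
$\Lip P_tf\le e^t\Lip f$. Along a heat flow $\sigma_t$ of probability measures,
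$\frac d{dt}\Ent\sigma_t=-\mathcal I(\sigma_t)$. For every $\sigma'$ of finite
entropy, the evolution variational inequality holds:
\[
 \frac d{dt}\Big(\tfrac12e^{-t}W_2(\sigma_t,\sigma')^2\Big)
 \le e^{-t}(\Ent\sigma'-\Ent\sigma_t).
\]
The functions differentiated here are locally absolutely continuous for $t>0$.
\item \cite{Gig15} In the sense of measures, $\Delta d_y^2\le C_n(1+d_y)$.
\item If $b$ is $1$-Lipschitz, then almost everywhere
\[
 2\int_0^tP_s\big(|\Hess P_{t-s}b|^2\big)\,ds\le e^{2t}-|\nabla P_tb|^2 .
\]
This is the Bochner inequality with Hessian term \cite[Theorem 3.3.8]{Gig18},
integrated along $s\mapsto e^{2s}P_s|\nabla P_{t-s}b|^2$.
\end{enumerate}

\begin{lemma}\label{lem:heat}
Let $0<\delta\le1$ and $0<t\le2$. If $d(y,x)\ge\delta$ and $d(x,q)\ge\delta$, then
\[
 -\ex(y,x,q)-C_nt/\delta\le P_td_y(x)-d_y(x)\le C_nt/\delta .
\]
\end{lemma}
\begin{proof}
By (P4), $P_sd_y\le d_y+C_n$ for $s\le2$. So (P6) gives
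$(P_td_y)^2\le P_td_y^2\le d_y^2+C_nt(1+d_y)$, which implies the upper bound. For
the lower bound, use $d_y\ge d(y,q)-d_q$ and the upper bound for $P_td_q(x)$.
\end{proof}

We call $x$ \emph{$(\delta,t)$-interior for $y$} if $d(y,x)\ge\delta$ and some $q$
satisfies $d(x,q)\ge\delta$ and $\ex(y,x,q)\le t/\delta$.

\section{Sight Lines}\label{sec:sight}

\subsection{Shadows are Thin}

\begin{proposition}\label{prop:thin}
There is $\beta=\beta(n)\in(0,\frac12]$ with the following property. Let
$0<R\le1$ and $0\le\eps\le1$. If $d(y,y')\ge R$ and $\ex(y,y',x_i)\le\eps$ for
$i=1,2$, then
\[
 d(x_1,x_2)\le|d(y,x_1)-d(y,x_2)|+C(n,D,R)\,\eps^\beta .
\]
\end{proposition}

The proof iterates the following step. It says that two almost geodesics from $y$
separate by at most a bounded factor in a short time.

\begin{lemma}\label{lem:step}
There are $\Lambda\ge2$ and $0<c_n\le1$, depending only on $n$, with the following
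property. Let $0<\delta\le1$, $0<t\le\delta^2$ and $0<\tau\le c_n\delta$. Let
$u_1,u_2,u_1',u_2'$ be $(\delta,t)$-interior for $y$, and suppose
\[
 d(u_i,u_i')\le\tau,\qquad d_y(u_i')-d_y(u_i)\ge\tau-t/\delta\qquad(i=1,2).
\]
If $d(u_1,u_2)\le\sqrt t/\Lambda$, then $d(u_1',u_2')\le\Lambda\sqrt t$.
\end{lemma}

\begin{proof}
Put $\sigma_s=\frac12(\p^{u_1}_s+\p^{u_2}_s)$ and
$\sigma'_s=\frac12(\p^{u_1'}_s+\p^{u_2'}_s)$. We first show that
\begin{equation}\label{eq:ent}
 |\Ent\sigma'_t-\Ent\sigma_t|\le C_n\sqrt{\tau/\delta}.
\end{equation}
Let $w(s)=W_2(\sigma_{t+s},\sigma'_t)$ for $0\le s\le t$. By (P5) and the convexity
of $W_2^2$, we have $w(0)\le e^t\tau$. Testing against the $1$-Lipschitz function
$d_y$ and using Lemma~\ref{lem:heat} gives $w(s)\ge\tau-C_nt/\delta$. Hence
$w(s)^2\ge2\tau w(s)-\tau^2\ge\tau^2-C_n\tau t/\delta$. Since
$\tau^2t\le\tau t/\delta$, it follows that
\[
 e^{-s}w(s)^2-w(0)^2\ge-C_n\tau t/\delta .
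\]
By (P4) and (P5), $\Ent\sigma_{t+s'}\ge\Ent\sigma_t-C_ns/t$ for $0\le s'\le s$.
Integrating the evolution variational inequality from $t$ to $t+s$ therefore gives
\[
 -C_n\tau t/\delta\le(1-e^{-s})\big(\Ent\sigma'_t-\Ent\sigma_t+C_ns/t\big).
\]
Take $s=t\sqrt{\tau/\delta}$. This yields
$\Ent\sigma'_t-\Ent\sigma_t\ge-C_n\sqrt{\tau/\delta}$. Both bounds on $w$ remain
true with $\sigma$ and $\sigma'$ exchanged, so \eqref{eq:ent} follows.

The same proof applies to the single kernels $\p_t^{u_i}$ and $\p_t^{u_i'}$. Now
consider the Jensen--Shannon divergence
\[
 J=\tfrac12\Ent\p^{u_1}_t+\tfrac12\Ent\p^{u_2}_t-\Ent\sigma_t ,
\]
and let $J'$ be its analogue for $u_1',u_2'$. If $c_n$ is small, then
$|J-J'|\le\frac18$. Let $T$ be the total variation distance between $\p^{u_1}_t$
and $\p^{u_2}_t$, and define $T'$ likewise. We have $J\le T$ by \cite{Lin91}, and
$J'\ge\frac12T'^2$ by Pinsker's inequality.

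By the Lipschitz bound in (P4), $T\le C_nd(u_1,u_2)/\sqrt t\le\frac18$ if $\Lambda$
is large. Hence $J'\le\frac14$ and $T'\le1/\sqrt2$. On the other hand, the moment
bound in (P4) and Chebyshev's inequality give $T'\ge1-C_nt/d(u_1',u_2')^2$. Thus
$d(u_1',u_2')\le\Lambda\sqrt t$ if $\Lambda$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
It suffices to treat $\eps>0$. Constants in this proof may depend on $R$. Let
$\gamma_i:[0,\ell_i]\to\M$ follow, at unit speed, a fixed geodesic from $y$ to $y'$
and then a geodesic from $y'$ to $x_i$. Since $\ell_i\le d(y,x_i)+\eps$, we have
\begin{equation}\label{eq:almost}
 |s-s'|-\eps\le d(\gamma_i(s),\gamma_i(s'))\le|s-s'|,\qquad
 \ex(y,\gamma_i(s),x_i)\le\eps .
\end{equation}
Let $\ell=\min(\ell_1,\ell_2)\ge R$. With $c_n,\Lambda$ from Lemma~\ref{lem:step},
define
\[
 s_0=R/2,\qquad\delta_k=\tfrac18\min(R,\ell-s_k),\qquad
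 s_{k+1}=s_k+c_n\delta_k,\qquad t_k=\Lambda^{4k}\eps .
\]
Put $\lambda=1-c_n/8$. After a bounded number of steps,
$\ell-s_{k+1}=\lambda(\ell-s_k)$. Hence
$c\lambda^k\le\delta_k\le\ell-s_k\le C\lambda^k$ for all $k$.

Let $g_j=d(\gamma_1(s_j),\gamma_2(s_j))$, so that $g_0=0$. Let $k$ be the first
index with $t_k>\delta_k^2$. For $j<k$ we have $\eps\le t_j\le\delta_j$. By
\eqref{eq:almost}, Lemma~\ref{lem:step} then applies to $u_i=\gamma_i(s_j)$ and
$u_i'=\gamma_i(s_{j+1})$, with parameters $\delta_j$, $t_j$ and $\tau=c_n\delta_j$.
Since $\Lambda\sqrt{t_j}=\sqrt{t_{j+1}}/\Lambda$, induction gives
$g_{j+1}\le\Lambda\sqrt{t_j}\le\Lambda\delta_j$ for $j<k$. Therefore
\[
 d(x_1,x_2)\le|\ell_1-\ell_2|+2(\ell-s_k)+g_k
 \le|d(y,x_1)-d(y,x_2)|+\eps+C\lambda^k .
\]
Finally, $t_k>\delta_k^2$ gives $(\lambda/\Lambda^2)^k\le C\sqrt\eps$. Define
$\beta$ by $(\lambda/\Lambda^2)^{2\beta}=\lambda$. Then $\beta$ depends only on
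$n$, and $\lambda^k\le C\eps^\beta$.
\end{proof}

\subsection{The Pythagorean Theorem along a Sight Line}

\begin{proposition}\label{prop:pyth}
Let $0<100\rho\le\delta\le1$. Let $x$ be $(\delta,\rho^2)$-interior for $y$, and
put $b=d_y$. Suppose that $x',z\in B(x,\rho)$, that $b(x')\le b(x)$, and that
$\ex(y,x',x)\le\rho^2/\delta$. Then
\[
 \big|d(z,x')^2-d(z,x)^2-(b(x')-b(z))^2+(b(x)-b(z))^2\big|
 \le C\rho^2(\rho/\delta)^{1/(8n+4)} .
\]
\end{proposition}

\begin{proof}
Put $t=\rho^2$, $\eta=\rho/\delta$, $\zeta=\eta^{1/(4n+2)}$ and $B=B(x,10\rho)$.
Note that $t\le\eta$ and $t/\delta=\eta\rho$.

\emph{Step 1: smoothing $b$.} Let $q$ be as in the definition of an interior point,
and let $E=\ex(y,\cdot,q)\ge0$. Lemma~\ref{lem:heat} gives
\[
 |P_sb-b|\le E+C\eta\rho\quad\text{on }B\text{ for }s\le t,\qquad
 P_tE(x)\le C\eta\rho .
\]
By the density bound in (P4), $\int_BE\,d\m\le C\eta\rho^{n+1}$.

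Let $x^-$ be the point at distance $\rho$ from $x$ on a geodesic to $y$. Then
$E(x^-)\le E(x)\le\eta\rho$, so $P_tb(x)-P_tb(x^-)\ge(1-C\eta)\rho$. Contracting a
tiny ball around $x^-$ to $x$ and using (P3), we see that
$|\nabla P_tb|\ge1-C\eta$ on a subset of $B(x,3\rho)$ of positive volume. Apply
(P7) at a point of this subset, and use the density bound in (P4) for
$t/3\le s\le2t/3$. For one such $s$, the function $h=P_{t-s}b$ satisfies
$\int_B|\Hess h|^2\,d\m\le C\eta\rho^{n-2}$.

The function $h-b$ is $3$-Lipschitz and $\int_B|h-b|\,d\m\le C\eta\rho^{n+1}$. By
(P1), it is therefore $O(\eta^{1/(n+1)}\rho)$ on $B(x,9\rho)$. In summary,
\begin{equation}\label{eq:h}
 |\nabla h|\le1+C\eta,\qquad \sup_{B(x,9\rho)}|h-b|\le C\zeta^2\rho,\qquad
 \int_B|\Hess h|\,d\m\le C\sqrt\eta\,\rho^{n-1}.
\end{equation}

\emph{Step 2: $h$ is almost affine along geodesics from $z$.} Let $\sigma$ be a
probability measure on $B(x,3\rho)$ with density at most $C(\zeta\rho)^{-n}$. Put
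$\phi(s)=\int h\,d(H^z_s)_\#\sigma$. The measure $(H^z_s)_\#\sigma$ is supported in
$B(z,4s\rho)$. For $\zeta\le s\le1$, (P2), (P3) and \eqref{eq:h} give
\[
 |\phi''(s)|\le C\rho\,\zeta^{-2n}\sqrt\eta=C\zeta\rho .
\]
Also $\phi(\zeta)=b(z)+O(\zeta\rho)$, $\phi(1)=\int b\,d\sigma+O(\zeta\rho)$ and
$|\phi'(1)|\le C\rho$. By Taylor's formula,
\begin{equation}\label{eq:affine}
 \int\langle\nabla h,\nabla\tfrac12d_z^2\rangle\,d\sigma=\phi'(1)
 =\int b\,d\sigma-b(z)+O(\zeta\rho).
\end{equation}

\emph{Step 3: flowing toward $y$.} Put $\ell=b(x)$ and
$\tau=b(x)-b(x')\in[0,\rho]$. Let $\sigma^0$ be the normalized volume on
$B(x,\zeta\rho)$, and let $\sigma^u=(H^y_{1-u/\ell})_\#\sigma^0$ for
$0\le u\le\tau$. By (P2), Step 2 applies to each $\sigma^u$. On the support of
$\sigma^u$ we have $b=\ell-u+O(\zeta\rho)$ and $b/(\ell-u)=1+O(\eta)$. So (P3)
gives, for Lipschitz $f$,
\begin{equation}\label{eq:flow}
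 \int f\,d\sigma^0-\int f\,d\sigma^\tau
 =\int_0^\tau\!\!\int\langle\nabla f,\nabla b\rangle\,d\sigma^u\,du
 +O\big(\eta\rho\|\nabla f\|_{L^\infty(B)}\big).
\end{equation}
We have $\int b\,d\sigma^0-\int b\,d\sigma^\tau=\frac\tau\ell\int b\,d\sigma^0
=\tau+O(\eta\rho)$. So for $f=h$ the left side of \eqref{eq:flow} is
$\tau+O(\zeta^2\rho)$. Expanding the square and using \eqref{eq:h}, we get
\[
 \int_0^\tau\!\!\int|\nabla h-\nabla b|^2\,d\sigma^u\,du\le C\zeta^2\rho .
\]
Now take $f=\frac12d_z^2$ in \eqref{eq:flow}. By Cauchy--Schwarz, replacing
$\nabla b$ with $\nabla h$ costs $O(\zeta\rho^2)$. By \eqref{eq:affine}, the right
side is then $\int_0^\tau(\ell-u-b(z))\,du+O(\zeta\rho^2)$. Hence
\begin{equation}\label{eq:pyth}
 \int d_z^2\,d\sigma^\tau
 =d(z,x)^2-(b(x)-b(z))^2+(b(x')-b(z))^2+O(\zeta\rho^2).
\end{equation}
This holds for every $z\in B(x,\rho)$. For $z=x'$ it gives
$\int d_{x'}^2\,d\sigma^\tau\le C\zeta\rho^2$, because $d(x,x')\le\tau+\eta\rho$.
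So for general $z$ the left side of \eqref{eq:pyth} is
$d(z,x')^2+O(\sqrt\zeta\rho^2)$, as required.
\end{proof}

\subsection{Finding Aligned Observers}

The next lemma is a form of Poincar\'e recurrence for the contraction toward $x$.

\begin{lemma}\label{lem:rec}
Let $W\subset\M$ be compact, with $\m(W)\ge w>0$ and $d(x,W)\ge r_0>0$. For every
$0<s\le cw$ there are $y,y'\in W$ such that $\ex(y,y',x)=0$ and
$r_0s\le d(y,y')\le Cs/w$.
\end{lemma}

\begin{proof}
Let $W_j$ be the compact set of points $u$ such that, for some $y\in W$, we have
$\ex(x,u,y)=0$ and $d(x,u)=e^{-js}d(x,y)$. By (P2), $\m(W_j)\ge cw$ when $js\le1$.
Since $\m(\M)\le C$ and $s/w$ is small, some point $u$ lies in $W_i\cap W_j$ with
$0\le i<j\le C/w$ and $js\le1$. Let $y',y\in W$ correspond to the indices $i,j$
respectively. We have $u\ne x$. Proposition~\ref{prop:thin}, applied with $\eps=0$
to the pair $(x,u)$, gives
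\[
 d(y,y')=d(x,y)-d(x,y')=(e^{(j-i)s}-1)\,d(x,y').\qedhere
\]
\end{proof}

Fix a compact set $U$ with $\m(U)\ge v$. For $R,\delta>0$ and $x\in\M$, define
\begin{align*}
 V_x&=\{y\in U:\ \ex(y,y',x)=0\text{ for some }y'\in U\text{ with }
 d(y,y')\ge R,\ d(y',x)\ge R\},\\
 V_x^\delta&=\{y\in V_x:\ \ex(y,x,q)=0\text{ for some }q\in\M\text{ with }
 d(x,q)\ge3\delta\}.
\end{align*}
Both conditions are closed in $(x,y)$. Call $x$ \emph{good} if
$\m(V^\delta_x)\ge v/4$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:many}
There is $R=R(n,D,v)\in(0,1]$ such that $\m(V_x)\ge v/2$ for every $x\in\M$. For
$0<\delta\le R/6$, the set of bad points has volume at most $C\delta$.
\end{lemma}

\begin{proof}
By (P1), choose $r_0\le1$ such that balls of radius $r_0$ have volume at most
$v/4$. Fix $s\le1$ allowed in Lemma~\ref{lem:rec} for $w=v/4$, and put $R=r_0s$. If
$\m(V_x)<v/2$, then $U\setminus(V_x\cup B(x,r_0))$ contains a compact set $W$ of
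volume at least $v/4$. Lemma~\ref{lem:rec} then gives a point of $W\cap V_x$, a
contradiction.

Next fix $y$ and put $s'=1-3\delta/R$. Consider the compact set of points $x$ such
that $\ex(y,x,q)=0$ and $d(y,x)=s'd(y,q)$ for some $q$. By (P2), its complement has
volume at most $C\delta$. If $x$ is in this set and $y\in V_x$, then
$d(x,q)\ge(1-s')R=3\delta$, so $y\in V_x^\delta$. By Fubini's theorem,
$\int\m(V_x\setminus V_x^\delta)\,d\m(x)\le C\delta$. Markov's inequality finishes
the proof.
\end{proof}

\section{Recovering True Distances using Sight Lines}\label{sec:det}

We work under the hypotheses of Theorem~\ref{thm:det}. We may assume that $\eps$ is
small in terms of $n,D,v$, since otherwise $\hd\equiv D$ will do. Let $U$ be the
closed $\eps$-neighborhood of $Y$, and take $R$ from Lemma~\ref{lem:many}. Set
\[
 \rho=\eps^{\beta/2},\qquad\delta=\rho^{1/2},\qquad
 \omega=\rho^2/\delta=\rho^{3/2},\qquad\kappa=\rho^{1/(25n)} .
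\]
Then $\eps\le\rho^2\ll\omega\le\kappa\rho$.

\subsection{The Algorithm}
For $y,y'\in Y$, put $\td(y,y')=\min_{x\in X}(\td(y,x)+\td(y',x))$. This is within
$4\eps$ of $d(y,y')$. Whenever $\td(y,y')\ge R/2$, define the \emph{sight line}
\[
 S(y,y')=\{x\in X:\ \td(y,y')+\td(y',x)-\td(y,x)\le14\eps\}.
\]
For $x,z\in X$, write $T_y(x,z)=|\td(y,x)-\td(y,z)|$.

The algorithm maintains a symmetric table $\hd:X\times X\to\eps\mathbb Z$.
Initially $\hd$ is $0$ on the diagonal and $\eps\lceil D/\eps\rceil$ elsewhere.
Three rules propose upper bounds for its entries.
\begin{enumerate}[label=(R\arabic*)]
\item (Sight line.) If $x,x'\in S(y,y')$, propose $T_y(x,x')+\omega$ for
$\hd(x,x')$.
\item (Triangle.) Propose $\hd(x,z)+\hd(z,x')$ for $\hd(x,x')$.
\item (Pythagoras.) Suppose that $x,x',q\in S(y,y')$ and $z\in X$ satisfy
\[
 \td(y,q)\ge\max\{\td(y,x),\td(y,x')\}+2\delta,\qquad
 T_y(x,x')\le\rho/3,\qquad\hd(z,x)\le\rho/2 .
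\]
Propose $\big(\hd(z,x)^2+T_y(x',z)^2-T_y(x,z)^2+\kappa\rho^2\big)^{1/2}$ for
$\hd(z,x')$.
\end{enumerate}
Each proposal is rounded up to a multiple of $\eps$, and is accepted if it lowers
the entry. We stop when no proposal is accepted. The next lemma shows that the
square root is real and that the entries stay nonnegative. So there are at most
$|X|^2\lceil D/\eps\rceil$ updates, and each is found among $O(|Y|^2|X|^4)$
proposals.

\subsection{The Lower Bound}

\begin{lemma}\label{lem:sound}
At all times $\hd\ge d$. Whenever the hypotheses of (R3) hold,
\begin{equation}\label{eq:R3}
 \big|d(z,x')^2-d(z,x)^2-T_y(x',z)^2+T_y(x,z)^2\big|\le\kappa\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
Assume $\hd\ge d$. We check that every proposal is at least the true distance. This
is clear for (R2). For a sight line $S(y,y')$ we have $d(y,y')\ge R/3$, and its
points satisfy $\ex(y,y',x)\le20\eps$. By Proposition~\ref{prop:thin},
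\begin{equation}\label{eq:line}
 d(x,x')\le|d(y,x)-d(y,x')|+C\rho^2\qquad(x,x'\in S(y,y')).
\end{equation}
This handles (R1).

In (R3), \eqref{eq:line} gives $d(x,x')\le\rho/2$, so $x,x',z$ are within $\rho$ of
one another. Since \eqref{eq:R3} is symmetric in $x$ and $x'$, we may assume
$d(y,x')\le d(y,x)$ when proving it. By \eqref{eq:line}, both $\ex(y,x',x)$ and
$\ex(y,x,q)$ are at most $C\rho^2\le\rho^2/\delta$. Also $d(x,q)\ge\delta$ and
$d(y,x)\ge R/3-20\eps\ge\delta$. Thus Proposition~\ref{prop:pyth} applies, and the
left side of \eqref{eq:R3} is at most
\[
 C\rho^{2+1/(16n+8)}+C\eps\rho\le\kappa\rho^2 .
\]
By \eqref{eq:R3} and $\hd(z,x)\ge d(z,x)$, the proposal of (R3) is at least
$d(z,x')$.
\end{proof}

\subsection{The Upper Bound}
From now on $\hd$ is the final table. It satisfies the triangle inequality, and it
exceeds no proposal by more than $\eps$. Fix a Borel map $\pi:\M\to X$ with
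$d(u,\pi u)\le\eps$.

Suppose $y\in V_x$, with $y'$ as in the definition of $V_x$. Choose
$\bar y,\bar y'\in Y$ within $\eps$ of $y,y'$. Then $S(\bar y,\bar y')$ is defined,
and
\begin{equation}\label{eq:member}
 \ex(y,y',u)=0\quad\Longrightarrow\quad
 X\cap B(u,2\eps)\subset S(\bar y,\bar y').
\end{equation}
Indeed, moving the three points changes the excess by at most $8\eps$, and using
$\td$ changes it by at most $6\eps$.

For almost every $y\in V_x$ the geodesic from $x$ to $y$ is unique, so it passes
through $y'$. For $r\le R$, the point $u=H^x_{r/D}(y)$ then lies between $x$ and
$y'$, within distance $r$ of $x$. So \eqref{eq:member} applies to both $x$ and $u$.
Since $V_x$ is never empty, (R1) gives
\begin{align}
 \hd(x_1,x_2)&\le2\omega&&\text{if }x_1,x_2\in X\cap B(x,2\eps)
 \text{ for some }x\in\M,\label{eq:cont}\\
 \hd(\pi x,\pi H^x_{r/D}(y))&\le r+2\omega&&\text{for }0<r\le R
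 \text{ and almost every }y\in V_x.\label{eq:cone}
\end{align}

\begin{lemma}[Pigeonhole Lemma]\label{lem:pig}
Let $0<r\le R$ and $s>0$, and let $f$ be a Borel function on $B(z,2r)$. Let
$x_0,\dots,x_k\in B(z,r)$ satisfy $|f(x_{i+1})-f(x_i)|\le s$. Suppose that for each
$i$,
\[
 |f(H^{x_i}_{r/D}(y))-f(x_i)|\le s
\]
for all $y$ in a set of volume at least $v/4$. Then $|f(x_k)-f(x_0)|\le Cs$.
\end{lemma}

\begin{proof}
By (P2), each set $\{u\in B(z,2r):|f(u)-f(x_i)|\le s\}$ has volume at least $cr^n$.
Choose a maximal family of values $f(x_i)$ that differ pairwise by more than $2s$.
The corresponding sets are disjoint, so by (P1) the family has at most $C$ members.
Every number between $f(x_0)$ and $f(x_k)$ is within $s$ of some $f(x_i)$, and
hence within $3s$ of the family.
\end{proof}

\begin{lemma}\label{lem:lip}
There is $C_*=C_*(n,D,v)\ge1$ such that $\hd(\pi z,\pi z')\le C_*(d(z,z')+\omega)$
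for all $z,z'\in\M$.
\end{lemma}

\begin{proof}
By cutting a geodesic into boundedly many pieces, we may assume $d(z,z')\le R$. Let
$r=\max(d(z,z'),\omega)$ and $f(u)=\hd(\pi z,\pi u)$. Take points $x_i$ spaced at
most $\eps$ apart on a geodesic from $z$ to $z'$. By \eqref{eq:cont},
\eqref{eq:cone} and Lemma~\ref{lem:many}, Lemma~\ref{lem:pig} applies with $s=3r$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $r=\rho/(10C_*)$. Consider a geodesic from $z$ to $z'$ whose length is in
$[r/2,r]$ and whose bad points have total length $\ell$. Then
\[
 \hd(\pi z,\pi z')\le d(z,z')+C(\kappa\rho+\ell).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lip} we may assume $\ell+\omega\le r/2$. On $B(z,2r)$ define
\[
 f(u)=\hd(\pi z,\pi u)^2-d(\pi z,\pi u)^2 .
\]
On this ball, Lemma~\ref{lem:lip} gives $\hd(\pi z,\pi u)\le\rho/2$ and
\begin{equation}\label{eq:flip}
 |f(u)-f(u')|\le C\rho\,(d(u,u')+\omega).
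\end{equation}

Let $x\in B(z,r)$ be good. Take $y\in V_x^\delta$ with a unique geodesic to $x$,
let $y',q$ be as in the definitions of $V_x$ and $V_x^\delta$, and put
$u=H^x_{r/D}(y)$. The points $y,y',u,x,q$ lie in this order on a geodesic. By
\eqref{eq:member}, the points $\pi u,\pi x,\pi q$ lie in $S(\bar y,\bar y')$. Since
$d(x,q)\ge3\delta$ and $d(x,u)\le\rho/10$, rule (R3) applies with base point
$\pi z$, both from $\pi x$ to $\pi u$ and from $\pi u$ to $\pi x$. The first gives
\[
 \hd(\pi z,\pi u)^2\le\hd(\pi z,\pi x)^2
 +T_{\bar y}(\pi u,\pi z)^2-T_{\bar y}(\pi x,\pi z)^2+\kappa\rho^2+\eps\rho ,
\]
where the last term accounts for rounding. Together with \eqref{eq:R3}, this gives
$f(u)\le f(x)+3\kappa\rho^2$. The second gives the same inequality with $u$ and $x$
exchanged. Thus
\[
 |f(H^x_{r/D}(y))-f(x)|\le3\kappa\rho^2\qquad
 \text{for almost every }y\in V_x^\delta .
\]

Every subsegment of length $\ell+\omega$ of our geodesic contains a good point. So
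there are good points $x_0,\dots,x_k$ on it such that consecutive terms of
$z,x_0,\dots,x_k,z'$ are within $2(\ell+\omega)$ of each other. By \eqref{eq:flip},
Lemma~\ref{lem:pig} and $f(z)=0$,
\[
 f(z')\le C\big(\kappa\rho^2+\rho(\ell+\omega)\big).
\]
Divide by $\hd(\pi z,\pi z')+d(\pi z,\pi z')\ge c\rho$, and use
$\eps\le\omega\le\kappa\rho$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:det} and Corollary~\ref{cor:GH}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Only the upper bound remains. Let $x,x'\in X$ and put
$\zeta=\delta^{1/(n+1)}\le\kappa$. We argue as in the segment inequality of
\cite{CC96}. Choose $z\in B(x,\zeta)$ and $z'\in B(x',\zeta)$ uniformly and
independently. By (P1) and (P2), the point $H^z_s(z')=H^{z'}_{1-s}(z)$ has density
at most $C\zeta^{-n}$. To see this, condition on $z$ if $s\ge\frac12$ and on $z'$
otherwise. By Lemma~\ref{lem:many}, the bad points of the geodesic from $z$ to $z'$
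have expected total length at most $C\zeta^{-n}\delta=C\zeta$. Fix $z,z'$ for which
this length is at most $C\zeta$.

Let $r$ be as in Lemma~\ref{lem:local}. If $d(z,z')\ge r$, cut the geodesic into at
most $C/\rho$ pieces with lengths in $[r/2,r]$. Summing Lemma~\ref{lem:local} over
the pieces gives
\[
 \hd(\pi z,\pi z')\le d(z,z')+C\kappa .
\]
If $d(z,z')<r$, the same bound follows from Lemma~\ref{lem:lip}. By \eqref{eq:cont}
and Lemma~\ref{lem:lip}, both $\hd(x,\pi z)$ and $\hd(x',\pi z')$ are $O(\zeta)$.
Hence $\hd(x,x')\le d(x,x')+C\kappa$. This is the theorem with
$\alpha=\beta/(50n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GH}]
We may assume $\eps\le1$. Choose a finite set $J\subset I$ such that, for $k=1,2$,
the family $(y^i_k)_{i\in J}$ is $\eps$-dense in the closure of $(y^i_k)_{i\in I}$.
Choose finitely many pairs $(x_1^j,x_2^j)$ whose distance vectors differ by at most
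$\eps$, such that $(x_k^j)_j$ is $\eps$-dense in $\M_k$ for $k=1,2$. The table
$d_1(y_1^i,x_1^j)$, $i\in J$, is a valid input to Theorem~\ref{thm:det} for both
spaces. Its output is therefore within $C\eps^\alpha$ of both distance matrices.
\end{proof}

\section{Noisy Observations}\label{sec:noise}

We now work under the hypotheses of Theorem~\ref{thm:main}. Constants may depend on
$n,K,v,c_0,C_0$. Discarding an observation if necessary, we take $N$ even and split
$Y$ into halves $Y_1$ and $Y_2$. We use $Y_1$ to cluster the sources and $Y_2$ for
everything else.

\subsection{Obtaining Expected Distances}\label{sec:cluster}

\begin{proposition}\label{prop:denoise}
Let $\xi>0$ be small and $N\ge C\xi^{-n-3}\log(2/\theta)$. In polynomial time we
can compute numbers $A(y,x)$ on $Y_2\times X$ such that, with probability at least
$1-\theta$, the following hold for $\eta=C\xi^{\beta/2}$.
\begin{enumerate}[(i)]
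\item $X$ is $\eta$-dense in $\M$.
\item For every set of at least $N/4$ observers, its closed $\eta$-neighborhood has
volume at least $v/8$.
\item $|A(y,x)-F(d(y,x))|\le\eta$ on $Y_2\times X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $f_x(y)=F(d(y,x))$ and $\langle f,g\rangle=\frac2N\sum_{y\in Y_1}f(y)g(y)$. For
distinct sources $x,z$, let $I(x,z)=\frac2N\sum_{y\in Y_1}d'(y,x)d'(y,z)$. Each of
the following events has probability at least $1-\theta/4$; see \cite{Ver18} for
the inequalities used.
\begin{itemize}
\item Every ball of radius $\xi$ contains at least $c\xi^nN\ge3$ sources. This
follows from (A1) and the Chernoff bound, applied on a $\xi/2$-net.
\item The closed $\xi$-neighborhood of any $N/4$ observers has $\nu$-measure at
least $1/8$, and hence volume at least $v/8$. Indeed, partition $\M$ into at most
$C\xi^{-n}$ cells of diameter at most $\xi$. By Hoeffding's inequality and a union
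bound, every union of cells has empirical measure within $1/8$ of its
$\nu$-measure.
\item $|I(x,z)-\langle f_x,f_z\rangle|\le\xi$ for all distinct $x,z$. This follows
from Bernstein's inequality, since a product of subgaussian variables is
subexponential.
\end{itemize}
Assume these events. They give (i) and (ii). Define clusters
\[
 \C(x)=\Big\{x'\in X:\ \max_{z\in X\setminus\{x,x'\}}|I(x,z)-I(x',z)|
 \le(C_0^2+2)\xi\Big\}.
\]
Then $\C(x)$ contains $X\cap B(x,\xi)$.

Conversely, let $x'\in\C(x)$. Choose $z,z'\in X\setminus\{x,x'\}$ within $\xi$ of
$x,x'$ respectively. Then
\[
 \|f_x-f_{x'}\|^2=\langle f_x-f_{x'},f_z-f_{z'}\rangle+O(\xi)=O(\xi).
\]
By Markov's inequality, $|d_x-d_{x'}|\le C\sqrt\xi$ on at least half of $Y_1$.
Hence a bound of this form holds on a compact set of volume at least $v/8$. By
Lemma~\ref{lem:many}, this set contains points $y,y'$ with $d(y,y')\ge c$ and
$\ex(y,y',x)=0$. Then $\ex(y,y',x')\le C\sqrt\xi$, and Proposition~\ref{prop:thin}
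gives $d(x,x')\le C\xi^{\beta/2}$.

For $y\in Y_2$, let $A(y,x)$ be the average of $d'(y,x')$ over $x'\in\C(x)$. Given
the sample points, the clusters are independent of these readings. By Hoeffding's
inequality, all the averages are within $\xi$ of their conditional means, except
with probability $2N^2\exp(-c\xi^{n+2}N)\le\theta/4$. This proves (iii).
\end{proof}

\subsection{Rulers}

\begin{proposition}\label{prop:ruler}
Assume (i)--(iii) of Proposition~\ref{prop:denoise}, with $\eta$ small, and put
$r=\eta^{1/(n+2)}$. In time polynomial in $N$ and $1/\eta$ we can compute a set
$Y_-\subset Y_2$ of at least $N/4$ observers, and numbers $\td(y,x)$, such that for
some $L\in[\frac13,2]$,
\[
 |\td(y,x)-d(y,x)/L|\le Cr\qquad(y\in Y_-,\ x\in X).
\]
\end{proposition}

\begin{proof}
Extend $F$ to an increasing $C_0$-bilipschitz bijection of $\R$. Then
$F^{-1}(A(y,x))=d(y,x)+O(\eta)$. The inverse is used only in the analysis.

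\emph{Construction.} Among the numbers $\max_xA(y,x)$, $y\in Y_2$, let $A^*$ be a
median. Let $Y_-$ consist of the observers whose maximum is at most $A^*$, and
$Y_+$ of those whose maximum is at least $A^*$. Each has at least $N/4$ elements.
Put $L=F^{-1}(A^*)$. From any point of $\M$ the farthest point is at distance
between $\frac12$ and $1$, so $L\in[\frac13,2]$.

For each pair $y,y'\in Y_2$, define
\[
 A_0=\min_xA(y',x),\qquad
 A_{j+1}=\max\big(\{A_j\}\cup\{A(y,x):A(y',x)\le A_j\}\big).
\]
Call $(y,y',k)$ a \emph{ruler} if $1\le k\le C_1r^{-n-1}$ and $A_k\ge A^*-C_1r$.
The constant $C_1$ is chosen below. For $y_0\in Y_-$ and $x\in X$, let $\td(y_0,x)$
be the largest value of $j/k$ over all rulers and all $0\le j\le k$ with
$A_j\le A(y_0,x)$. Put $\td(y_0,x)=0$ if there is no such value.

\emph{No ruler overestimates.} Fix $y,y'$ and put $t_j=F^{-1}(A_j)$, so that
$t_0=O(\eta)$. Let
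\[
 g(t)=\max\{d(y,u):u\in\M,\ d(y',u)\le\max(t,0)\},\qquad
 \psi(t)=\max(g(t)-t,0).
\]
Since $\M$ is geodesic, $g$ is $1$-Lipschitz, so $\psi$ is nonincreasing. By (i)
and (iii),
\begin{equation}\label{eq:ticks}
 t_{j+1}-t_j=\psi(t_j)+O(\eta).
\end{equation}
The $t_j$ are nondecreasing, so the $\psi(t_j)$ are nonincreasing. Summing
\eqref{eq:ticks} therefore gives $t_j\ge\frac jkt_k-Ck\eta$ for $0\le j\le k$. For
a ruler we have $k\eta\le C_1r$ and $t_k\ge L-Cr$, so $t_j\ge\frac jkL-Cr$. This
proves $L\td(y_0,x)\le d(y_0,x)+Cr$.

\emph{Some ruler is accurate.} Cover $Y_+$ by at most $Cr^{-n}$ balls of radius $r$
centered in $Y_+$. By (ii), for one center $y_+$, the closed $\eta$-neighborhood of
$Y_+$ meets $B(y_+,2r)$ in a set $W$ of volume at least $cr^n$. Let $x^*$ maximize
$A(y_+,\cdot)$. Then $d(x^*,W)\ge L-Cr\ge\frac14$. Lemma~\ref{lem:rec} with
$s=r^{n+1}$ gives $u,u'\in W$ such that
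\[
 \ex(u,u',x^*)=0,\qquad \tfrac14r^{n+1}\le h:=d(u,u')\le Cr .
\]
Take $y,y'\in Y_+$ within $\eta$ of $u,u'$. For this pair,
\[
 \psi(t)=h+O(\eta)\qquad\text{for }t_0\le t\le d(u',x^*).
\]
The upper bound is the triangle inequality, and the lower bound comes from the
points of a geodesic from $u'$ to $x^*$.

Let $k=\lfloor(L-C_2r)/h\rfloor$ with $C_2$ large. Then $k\le8r^{-n-1}$, so
$k\eta\le8r$. By \eqref{eq:ticks} and induction,
$t_j=jh+O((j+1)\eta)\le d(u',x^*)$ for all $j\le k$. Thus $t_j=\frac jkL+O(r)$.
None of these constants depends on $C_1$, so $(y,y',k)$ is a ruler if $C_1$ is
large. Its ticks $t_j$ have gaps $O(r)$, and they run from $O(\eta)$ to $L-O(r)$.
For $y_0\in Y_-$ we have $F^{-1}(A(y_0,x))\le L$. So this ruler gives
$L\td(y_0,x)\ge d(y_0,x)-Cr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Propositions~\ref{prop:denoise} and~\ref{prop:ruler}. The space $(\M,d/L)$ is
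in $\Rc(n,4K)$ and has diameter at most $3$. In this space, $X$ is $Cr$-dense and
the closed $Cr$-neighborhood of $Y_-$ has volume at least $2^{-n-3}v$.
Theorem~\ref{thm:det} therefore returns $\hd=d/L+O(r^\alpha)$ on $X\times X$. The
largest entry of $\hd$ is $1/L+O(r^\alpha)$. Dividing by it recovers $d$ with error
\[
 O(r^\alpha)=O\big(\xi^{\alpha\beta/(2n+4)}\big).
\]
Choose $\xi=c\,\eps^{(2n+4)/(\alpha\beta)}$. The theorem follows with
$a=(n+3)(2n+4)/(\alpha\beta)$. Since $1/\xi\le N$, every step takes time polynomial
in $N$. \qed

\section{Conclusion and Discussion}\label{sec:disc}

Under a lower Ricci bound, any observer set of positive volume determines the whole
space with H\"older stability. Noise and an unknown link cost only a further power.
The proof takes three things from the curvature bound: shadows are thin, cones have
large volume, and the Pythagorean theorem almost holds along geodesics.

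\subsection{The Role of the Hypotheses}\label{sec:hyp}
Observer sets of volume zero can fail, even if they are hypersurfaces. If the
observers lie on the equator of a round sphere, then reflecting one source in the
equator changes its distances to the other sources but not the data.

Without a curvature bound, Corollary~\ref{cor:GH} fails for every modulus of
continuity. Take a sphere with an observer cap. Near a point outside the cap, attach
either one or two thin capped tubes of the same fixed length. As the tubes get
thinner, these surfaces converge to a sphere with one or two segments attached at a
point. The two limits are not isometric, but they have the same set of distance
vectors to the cap.

\subsection{Open Questions}
\begin{enumerate}
\item Can the exponent $\alpha$ be taken independent of $n$?
\item Do the results hold uniformly under collapse, if the observers fill a fixed
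fraction of the volume? Our proof of Lemma~\ref{lem:pig} does not extend, since a
cone may then fill only a small fraction of a ball.
\item Can each source have an unknown emission time? For manifolds of bounded
geometry this is the distance difference problem \cite{Iva20}. Sight lines remain
observable in that setting, but rules (R1) and (R3) no longer apply.
\end{enumerate}

\begin{thebibliography}{FILLN25}

\bibitem[AGS14]{AGS14} L. Ambrosio, N. Gigli and G. Savar\'e. Metric measure spaces
with Riemannian Ricci curvature bounded from below. \emph{Duke Math. J.} 163, 2014.

\bibitem[CC96]{CC96} J. Cheeger and T. H. Colding. Lower bounds on Ricci curvature
and the almost rigidity of warped products. \emph{Ann. of Math.} 144, 1996.

\bibitem[CN12]{CN12} T. H. Colding and A. Naber. Sharp H\"older continuity of
tangent cones for spaces with a lower Ricci curvature bound and applications.
\emph{Ann. of Math.} 176, 2012.

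\bibitem[Den20]{Deng} Q. Deng. H\"older continuity of tangent cones in
$\mathrm{RCD}(K,N)$ spaces and applications to non-branching. arXiv:2009.07956.

\bibitem[DPG18]{DPG18} G. De Philippis and N. Gigli. Non-collapsed spaces with
Ricci curvature bounded from below. \emph{J. \'Ec. polytech. Math.} 5, 2018.

\bibitem[DS08]{DS08} S. Daneri and G. Savar\'e. Eulerian calculus for the
displacement convexity in the Wasserstein distance. \emph{SIAM J. Math. Anal.} 40,
2008.

\bibitem[FILLN25]{FILLN25} C. Fefferman, S. Ivanov, M. Lassas, J. Lu and
H. Narayanan. Reconstruction and interpolation of manifolds II. \emph{Amer. J.
Math.} 147, 2025. arXiv:2111.14528.

\bibitem[FILN20]{FILN20} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan.
Reconstruction of a Riemannian manifold from noisy intrinsic distances. \emph{SIAM
J. Math. Data Sci.} 2, 2020.

\bibitem[FMR]{FMR} C. Fefferman, J. Marty and K. Ren. Recovering geodesic distances
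from noisy observations. Preprint; first version arXiv:2511.13025, 2025.

\bibitem[Gig13]{Gig13} N. Gigli. The splitting theorem in non-smooth context.
arXiv:1302.5555.

\bibitem[Gig15]{Gig15} N. Gigli. On the differential structure of metric measure
spaces and applications. \emph{Mem. Amer. Math. Soc.} 236, 2015.

\bibitem[Gig18]{Gig18} N. Gigli. Nonsmooth differential geometry. \emph{Mem. Amer.
Math. Soc.} 251, 2018.

\bibitem[GRS16]{GRS16} N. Gigli, T. Rajala and K.-T. Sturm. Optimal maps and
exponentiation on finite-dimensional spaces with Ricci curvature bounded from
below. \emph{J. Geom. Anal.} 26, 2016.

\bibitem[GT21]{GT21} N. Gigli and L. Tamanini. Second order differentiation formula
on $\mathrm{RCD}^*(K,N)$ spaces. \emph{J. Eur. Math. Soc.} 23, 2021.

\bibitem[HJM25]{HJM25} H. Huang, P. Jiradilok and E. Mossel. Reconstructing
Riemannian metrics from random geometric graphs. arXiv:2511.05434.

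\bibitem[HJM26a]{HJM26a} H. Huang, P. Jiradilok and E. Mossel. Denoising distances
beyond the volumetric barrier. arXiv:2604.00432.

\bibitem[HJM26b]{HJM26b} H. Huang, P. Jiradilok and E. Mossel. Denoising distances
in metric measure spaces. arXiv:2606.18301.

\bibitem[HL26]{HL26} S. Honda and J. Lu. Gel'fand's inverse problem under Ricci
curvature bounds. arXiv:2602.14527.

\bibitem[HLOS18]{HLOS18} T. Helin, M. Lassas, L. Oksanen and T. Saksala.
Correlation based passive imaging with a white noise source. \emph{J. Math. Pures
Appl.} 116, 2018.

\bibitem[IKL+25]{IKLSS25} J. Ilmavirta et al. Lipschitz stability of travel time
data. 2025.

\bibitem[Iva20]{Iva20} S. Ivanov. Distance difference representations of Riemannian
manifolds. \emph{Geom. Dedicata} 207, 2020.

\bibitem[JLZ16]{JLZ16} R. Jiang, H. Li and H. Zhang. Heat kernel bounds on metric
measure spaces and some applications. \emph{Potential Anal.} 44, 2016.

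\bibitem[KKL07]{KKL07} A. Katsuda, Y. Kurylev and M. Lassas. Stability of boundary
distance representation and reconstruction of Riemannian manifolds. \emph{Inverse
Probl. Imaging} 1, 2007.

\bibitem[Lin91]{Lin91} J. Lin. Divergence measures based on the Shannon entropy.
\emph{IEEE Trans. Inform. Theory} 37, 1991.

\bibitem[Pet11]{Pet11} A. Petrunin. Alexandrov meets Lott--Villani--Sturm.
\emph{M\"unster J. Math.} 4, 2011.

\bibitem[RS14]{RS14} T. Rajala and K.-T. Sturm. Non-branching geodesics and optimal
maps in strong $\mathrm{CD}(K,\infty)$-spaces. \emph{Calc. Var. Partial
Differential Equations} 50, 2014.

\bibitem[Stu06]{Stu06} K.-T. Sturm. On the geometry of metric measure spaces II.
\emph{Acta Math.} 196, 2006.

\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\bibitem[ZLZ17]{ZLZ17} Y. Zhang, E. Levina and J. Zhu. Estimating network edge
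probabilities by neighbourhood smoothing. \emph{Biometrika} 104, 2017.

\bibitem[ZZ10]{ZZ10} H.-C. Zhang and X.-P. Zhu. Ricci curvature on Alexandrov
spaces and rigidity theorems. \emph{Comm. Anal. Geom.} 18, 2010.

\end{thebibliography}
\end{document}
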